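# Approximating All Flat Sections of a Triangulation and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of finding a cheapest $k$-flat through a target in a weighted subdivision of $\mathbb R^d$ includes optimal penetration ($k=1$) and optimal hyperplane slicing ($k=d-1$). For a convex polytope triangulated into $n$ simplices, the standard approach examines $O(n^{(k+1)(d-k)})$ combinatorial types of flats. We show that far fewer flats suffice for approximation. Let $d$ be fixed, let the input consist of $B$-bit rationals, and let $\tilde O$ hide factors polynomial in $B+\log(n/\epsilon)$. We construct $\tilde O(n/\epsilon^{k+1})$ random hyperplanes with the following property. Every $k$-dimensional section that lies in no facet hyperplane divides its volume among the simplices in the same proportions, up to total error $\epsilon$, as the section by some $d-k$ of these hyperplanes. The resulting number of sections, $\tilde O((n/\epsilon^{k+1})^{d-k})$, is optimal up to the hidden factors. For a convex interior target and weights in $[1,W]$, we obtain a randomized $(1+\epsilon)$-approximation of the cheapest such section. It runs in $\tilde O(n^{d-k})(W/\epsilon)^{O(1)}$ time for lines and planes, and in $\tilde O(n^{d-k+1})(W/\epsilon)^{O(1)}$ time for every $k$. Under the randomized Strong Exponential Time Hypothesis, no exponent below $d-k$ is possible when $d-k\ge2$.

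## 1 Introduction

Fix integers $1\le k<d$. The *optimal section* problem asks for

$$\inf_{E\cap T\ne\emptyset} S(E),\qquad S(E)=\sum_{c}w_c\operatorname{vol}(E\cap c).$$

Here a convex polytope $R\subset\mathbb R^d$ is triangulated, face to face, into $n$ simplices $c$ of dimension $d$, called *cells*. Each cell has a weight $w_c$, and $\operatorname{vol}$ is $k$-dimensional volume. The *target* $T$ is a full-dimensional convex polytope in the interior of $R$. Both $R$ and $T$ are given by $O(n)$ linear constraints, and all input numbers are $B$-bit rationals. The infimum is over *generic* $k$-flats $E$: those that meet the interior of $R$ and lie in no hyperplane spanned by a facet of a cell.

For $k=1$ this is the optimal penetration problem of Chen *et al.* [6], which is motivated by radiation therapy, geological exploration and environmental engineering. For $k=2$ and $d=3$ it asks for the cheapest planar cut through a target in a heterogeneous solid. With negative weights it asks for a heaviest slice.

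The known solutions divide the space of flats into pieces on which $S$ has a fixed formula. For lines in dimensions $d=2,3$, this gives $O(n^{2(d-1)})$ nonlinear programs [6]. Chen, Daescu, Dai, Katoh, Wu and Xu [5] showed that, under the $L_1$ and $L_\infty$ metrics, the $O(n^2)$ planar programs optimize sums of linear fractional functions, and they sped up an iterative method for such sums. Daescu and Palmer [8] proved that an optimal planar link passes through a vertex and discussed approximations; see also [7]. Brandenburg, De Loera and Meroni [3] used arrangements to find optimal hyperplane slices of a polytope. Vigneron [19] gave general approximation schemes for sums of algebraic functions, also based on arrangements.

The space of $k$-flats has dimension $(k+1)(d-k)$, so this approach faces $O(n^{(k+1)(d-k)})$ subproblems, however quickly each is solved. For a uniform planar pixel grid, near-linear families of lines and fast algorithms for their integrals are known [4], [10]. They rely on the regularity of the grid. We know of no published analogue for arbitrary triangulations.

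Our solution rests on the following **section covering** problem, which does not involve the weights. The *profile* of a $k$-flat $E$ meeting the interior of $R$ is the vector $\lambda(E)$ with entries

$$\lambda_c(E)=\frac{\operatorname{vol}(E\cap\operatorname{int}c)}{\operatorname{vol}(E\cap R)}.$$

**Problem 1** *Given $0<\epsilon<1/2$, find a small family of $k$-flats that contains, for every generic $k$-flat $E$, a flat $E'$ with $\|\lambda(E)-\lambda(E')\|_1\le\epsilon$.*

We show that $\tilde O((n/\epsilon^{k+1})^{d-k})$ flats suffice, where $\tilde O$ hides factors polynomial in $B+\log(n/\epsilon)$ (Theorem 3.2). They can all be taken from one random arrangement of $\tilde O(n/\epsilon^{k+1})$ hyperplanes. The bound is tight in both $n$ and $\epsilon$, up to the hidden factors (Theorem 5.1). Thus the exponent of $n$ is the codimension of the flats. For example, for fixed $\epsilon$, a triangulation has only $\tilde O(n)$ essentially different hyperplane sections in every fixed dimension. No fatness of the cells is assumed, and the error is relative to the size of each section.

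As an application, we obtain a randomized $(1+\epsilon)$-approximation for the optimal section problem with weights in $[1,W]$ (Corollary 4.3). The table omits factors polynomial in $W/\epsilon$.

| Flats | Combinatorial types | Our running time |
|---|---|---|
| lines in $\mathbb R^d$ | $O(n^{2d-2})$ | $\tilde O(n^{d-1})$ |
| planes in $\mathbb R^3$ | $O(n^3)$ | $\tilde O(n)$ |
| planes in $\mathbb R^d$ | $O(n^{3d-6})$ | $\tilde O(n^{d-2})$ |
| $k$-flats in $\mathbb R^d$, $k\ge3$ | $O(n^{(k+1)(d-k)})$ | $\tilde O(n^{d-k+1})$ |

For arbitrary weights in $[-1,1]$, the error is $\epsilon$ times the volume of the competing section (Theorem 4.2). Under the randomized Strong Exponential Time Hypothesis (SETH), no exponent below $d-k$ is possible for $d-k\ge2$, even with weights $1$ and $2$ (Theorem 5.2). For lines and planes our algorithm is therefore either near-linear or conditionally optimal in $n$. For $k\ge3$ a gap of a factor $n$ remains in the running time.

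The main idea is that a cell whose share of a section is sensitive to small motions also yields, with a matching probability, a random hyperplane that nearly contains the section. Several ingredients come from elsewhere. Our scaling of a cell is the one behind Dikin ellipsoids and Macbeath regions. Charging a thin region to a large set of hyperplanes is in the spirit of the Mahler-type arguments of Arya, da Fonseca and Mount [1]. Lemma 2.4 combines the variational normalization of Lewis [15] with the outlier removal idea of Dunagan and Vempala [11]. The encoding of truth assignments by residues in Section 5 goes back to Stockmeyer and Meyer [18].

Throughout, $m=d-k$. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$, and "bounded" means bounded by such a constant. The linear part of an affine map $h$ is written $\dot h$. A *$K$-bit flat* is the affine hull of $k+1$ points with $K$-bit rational coordinates. We always take $K\ge B+\log_2 n$.

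## 2 The Geometry of a Single Section.

In this section, we determine how far a flat can move without much change in its profile. We first set up coordinates, then study one cell, and then combine all cells into a single norm.

### 2.1 Charts and Rounding.

A *chart* for a $k$-flat $E$ is an affine map $\phi:\mathbb R^d\to\mathbb R^k$ whose components are nonnegative on $R$, such that $\phi(E\cap R)$ lies in $[0,1]^k$ and contains a ball of radius $r$. The constant $r>0$ is supplied by the next proof.

**Lemma 2.1** *Every $k$-flat $E$ meeting the interior of $R$ has a chart. If $E$ is an $O(K)$-bit flat, a chart with $O(K)$-bit coefficients is obtained from $O(1)$ linear programs over $E\cap R$.*

*Proof.* For $i=1,\dots,k$, choose a linear function that is nonconstant on $E$ and vanishes on the vectors $v_1,\dots,v_{i-1}$ found so far. Let it attain its minimum and maximum over $E\cap R$ at vertices $p_i$ and $q_i$, and put $v_i=q_i-p_i$. Shift and scale it so that these two values are $0$ and $1$. By linear programming duality, it now agrees on $E$ with a nonnegative combination of at most $k$ constraints of $R$. Let $\phi_i$ be this combination.

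The matrix $(\dot\phi_i(v_j))$ is triangular, with unit diagonal and entries in $[-1,1]$, so its inverse is bounded. The set $E\cap R$ contains the parallelepiped $\frac1k\sum_i[p_i,q_i]$, whose image therefore contains a ball of constant radius. Each of the $k$ rounds increases bit lengths by a constant factor. $\square$

**Lemma 2.2** *There is $K=O(B+\log(n/\epsilon))$ such that every generic $k$-flat $E$ has a generic $K$-bit flat $E'$ with $\|\lambda(E)-\lambda(E')\|_1\le\epsilon$. If $E$ meets $T$, then $E'$ can be chosen to meet $T$, with $\operatorname{vol}(E'\cap R)/\operatorname{vol}(E\cap R)\in[1-\epsilon,1+\epsilon]$.*

*Proof.* Inverting a chart and translating gives an affine bijection $\sigma:\mathbb R^k\to E$ such that $\sigma^{-1}(R)$ lies in $[-1,1]^k$ and contains a ball of radius $r$. If $E$ meets $T$, arrange that $\sigma(0)\in T$. The coefficients of $\sigma$ have magnitude $2^{O(B)}$. Let $\Gamma=N^{-1}\mathbb Z^k\cap[-2,2]^k$, where $N$ is a large constant multiple of $\lceil n/\epsilon\rceil$.

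We impose three kinds of conditions on an unknown affine map $\sigma'$.

- For every $z\in\Gamma$, each barycentric coordinate of each cell has the same sign at $\sigma'(z)$ as at $\sigma(z)$.
- Each coefficient of $\sigma'$ lies in a fixed dyadic interval of length $2^{-K_1}$ containing the corresponding coefficient of $\sigma$. Here $K_1$ is a large multiple of $B+\log(n/\epsilon)$.
- If $E$ meets $T$, then $\sigma'(0)\in T$.

These are linear equations and inequalities with $O(K_1)$-bit coefficients in $O(1)$ unknowns, and $\sigma$ satisfies them. The closure of the solution set is a polytope. The average of a maximal affinely independent set of its vertices lies in its relative interior, and so is an $O(K_1)$-bit solution $\sigma'$.

The convex set $X=\sigma'^{-1}(R)$ contains the same points of $\Gamma$ as $\sigma^{-1}(R)$. Hence it contains a ball of radius $r/2$ inside $[-1,1]^k$. If $X$ reached the boundary of $[-2,2]^k$, it would contain a ball of radius $r/8$ in $[-2,2]^k\setminus[-1,1]^k$, and thus a forbidden grid point. So $X\subset[-2,2]^k$, the map $\sigma'$ is injective, and its image $E'$ is a $k$-flat. The sign conditions make $E'$ generic.

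The volume of a convex subset of $[-2,2]^k$ is determined by its grid points up to $O(1/N)$. So the two profiles differ by $O(n/N)$. If $E$ meets $T$, then $\operatorname{vol}(E\cap R)\ge2^{-O(B)}$, because $T$ has distance at least $2^{-O(B)}$ from the boundary of $R$. The factors by which $\sigma$ and $\sigma'$ multiply volume differ by at most $2^{O(B)-K_1}$, which gives the last claim. $\square$

### 2.2 The Contribution of One Cell.

For the rest of Section 2, fix a generic $K$-bit flat $E$ and an $O(K)$-bit chart $\phi$. Let $\sigma:\mathbb R^k\to E$ be the inverse of $\phi|_E$, and let $Y=\ker\dot\phi$, a space of dimension $m$. Every point is uniquely $\sigma(t)+y$ with $y\in Y$. We call $(t,y)$ its *coordinates*. Put

$$D=\phi(E\cap R),\qquad D_c=\phi(E\cap c),\qquad u=\operatorname{vol}D,\qquad u_c=\operatorname{vol}D_c.$$

Then $\sum_cu_c=u$ and $1\lesssim u\le1$.

Consider a cell $c$ with $u_c>0$ and barycentric coordinates $h_0,\dots,h_d$. Let $t_c$ be the centroid of $D_c$, and let $x_c=\sigma(t_c)$. Since $E$ is generic, all $h_j(x_c)$ are positive. Multiply each $h_j$ by a power of two to obtain $g_j$ with $1\le g_j(x_c)<2$, and let $g=(g_0,\dots,g_d)$. With $b=g(x_c)$, $A=\dot g$ and $F=A\dot\sigma$, we have

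$$g(\sigma(t)+y)=b+F(t-t_c)+Ay.\tag{1}$$

Let $V$ be the $(d+1)\times(k+1)$ matrix $[\,b\ \ F\,]$, and let $U$ be its column space. The next lemma shows that $V$ has full column rank. We can therefore define linear maps $\pi_c,\mu_c,\tau_c$ on $Y$ by

$$Ay=\pi_cy+\mu_c(y)\,b+F\tau_c(y),\qquad\pi_cy\in U^\perp.\tag{2}$$

Intuitively, when $E$ is displaced by $y$, the piece $D_c$ slides by $-\tau_c(y)$ and is deformed by a relative amount $O(|\pi_cy|)$.

**Lemma 2.3**

*(a) The least singular value of $V$ is $\gtrsim1$, and $\sqrt{\det V^TV}\asymp1/u_c$.*

*(b) The map $\pi_c$ is injective. Each of $|\mu_c(y)|$, $\|\tau_c(y)\|_\infty$ and $\|Ay-F\tau_c(y)\|_\infty$ is at most $3|\pi_cy|$.*

*(c) If $h$ is affine and nonnegative on $R$, then $|\dot h(y)|\lesssim|\pi_cy|\max_{E\cap R}h$.*

*Proof.* Since $\sum_jh_j=1$, every vector $Az$ has a nonnegative entry and a nonpositive entry. All entries of $b$ are at least $1$, so

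$$\|\mu b+Az\|_\infty\ge|\mu|\qquad\text{for all }\mu\in\mathbb R,\ z\in\mathbb R^d.\tag{3}$$

(a) Let $\Pi=\{\tau:\|F\tau\|_\infty\le1\}$. By (1), $t_c+\Pi\subset D_c$. A nonnegative affine function on a $k$-dimensional convex body is at most $k+1$ times its value at the centroid, so $D_c\subset t_c+2(k+1)\Pi$. Hence $u_c\asymp\operatorname{vol}\Pi\asymp(\det F^TF)^{-1/2}$. By (3), the distance from $b$ to the column space of $F$ lies between $1$ and $|b|$. This gives the determinant estimate.

Since $t_c+\Pi\subset[0,1]^k$, we have $|\tau|\lesssim|F\tau|$. Together with (3), this gives $|\mu|+|\tau|\lesssim|\mu b+F\tau|$.

(b) Put $z=y-\dot\sigma\tau_c(y)$, so that $Az=Ay-F\tau_c(y)=\pi_cy+\mu_c(y)b$. By (3), $|\mu_c(y)|\le|\pi_cy|$, and hence $\|Az\|_\infty\le3|\pi_cy|$. If $\pi_cy=0$, then $z=0$, and so $y=0$. Otherwise both points $x_c\pm z/(3|\pi_cy|)$ lie in $c$. Thus every affine $h$ that is nonnegative on $c$ satisfies

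$$|\dot h(z)|\le3|\pi_cy|\,h(x_c).\tag{4}$$

For $h=\phi_i$, the left side is $|\tau_c(y)_i|$ and $h(x_c)\le1$. This bounds $\tau_c(y)$.

(c) The function $h\circ\sigma$ lies between $0$ and $\max_{E\cap R}h$ on a ball of radius $r$, so its gradient is $\lesssim\max_{E\cap R}h$. Now apply (4) and (b) to $\dot h(y)=\dot h(z)+\dot h(\dot\sigma\tau_c(y))$. $\square$

### 2.3 A Norm Adapted to the Section.

Put $p=k+1$. Let $\delta$ satisfy $2^{-K}\le\delta\le1/(CK)$, where $C$ is a sufficiently large constant.

**Lemma 2.4** *There are a Euclidean norm $\|\cdot\|$ on $Y$, a set $J$ of cells with $u_c>0$, and numbers $\eta_c\in[2^{-O(K)},1]$ for $c\in J$, such that $|\pi_cy|\le\eta_c\|y\|$ and*

$$\sum_{c\notin J}u_c\le\delta,\qquad\sum_{c\in J}u_c\eta_c^p=m\delta^p,\qquad\sum_{c\in J}u_c\eta_c^{p-2}|\pi_cy|^2=\delta^p\|y\|^2.\tag{5}$$

*The norm is within a factor $2^{O(K)}$ of the standard one.*

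*Proof.* Fix an $O(K)$-bit basis of $Y$, and let $G_c$ be the matrix of the positive definite form $|\pi_cy|^2$. The entries of $G_c$ and the number $u_c$ are $O(K)$-bit rationals. So $u_c$ and the eigenvalues of $G_c$ lie between $2^{-O(K)}$ and $2^{O(K)}$.

For a positive definite matrix $\Sigma$, put $\eta_c=(\operatorname{tr}G_c\Sigma)^{1/2}$. Over all such $\Sigma$ and all nonempty sets $J$ of cells with $u_c>0$, minimize

$$\Psi=\sum_{c\in J}u_c\eta_c^p+\sum_{c\notin J}u_c-\frac p2\,\delta^p\ln\det\Sigma.$$

The minimum exists, because $\Psi\to\infty$ when an eigenvalue of $\Sigma$ tends to $0$ or to $\infty$. Differentiating in $\Sigma$ gives

$$\sum_{c\in J}u_c\eta_c^{p-2}G_c=\delta^p\Sigma^{-1}.\tag{6}$$

Define $\|y\|^2=y^T\Sigma^{-1}y$. Then $|\pi_cy|\le\eta_c\|y\|$, and (6) is the third relation in (5). Multiplying (6) by $\Sigma$ and taking traces gives the second.

The second relation gives $\eta_c\le2^{O(K)}$ for $c\in J$, so the eigenvalues of $\Sigma$ are at most $2^{O(K)}$. Hence $\Psi\ge\sum_{c\notin J}u_c-O(K\delta^p)$ at the minimum. On the other hand, take all cells with $u_c>0$ and the matrix $2^{-C'K}I$, where the constant $C'$ makes every $\eta_c\le\delta$. This choice has $\Psi=O(K\delta^p)$. Therefore $\sum_{c\notin J}u_c=O(K\delta^p)\le\delta$, since $p\ge2$.

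If $|J|>1$, deleting a cell from $J$ does not decrease $\Psi$, so $\eta_c\le1$ for all $c\in J$. If $J=\{c\}$, then $u_c\ge u-\delta\gtrsim1$, so $\eta_c\lesssim\delta$ and again $\eta_c\le1$. Finally, (6) now shows that the eigenvalues of $\Sigma$ are at least $2^{-O(K)}$. The remaining bounds follow. $\square$

By Hölder's inequality, $\sum_{c\in J}u_c\eta_c\lesssim\delta$. In particular, some $c\in J$ has $\eta_c\lesssim\delta$. Applying Lemma 2.3(c) to that cell gives

$$|\dot h(y)|\lesssim\delta\,\|y\|\max_{E\cap R}h\qquad\text{for every affine }h\text{ that is nonnegative on }R.\tag{7}$$

### 2.4 Robustness of the Profile.

We say that a flat is *near* $E$ if it is the graph $y=\xi(t)$ of an affine map with $\|\xi(t)\|\lesssim1+|t|$. The implied constant will not depend on $\delta$, and $\delta$ is taken small in terms of it.

**Lemma 2.5**

*(a) Every point $(t,y)$ of $R$ satisfies $|t|\lesssim1+\delta\|y\|$.*

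*(b) Let $E'$ be near $E$. Put $u'=\operatorname{vol}\phi(E'\cap R)$ and $u'_c=\operatorname{vol}\phi(E'\cap\operatorname{int}c)$. Then $\phi(E'\cap R)$ is bounded, and*

$$|u-u'|+\sum_c|u_c-u'_c|\lesssim\delta.$$

*In particular, $E'$ meets the interior of $R$, and $\|\lambda(E)-\lambda(E')\|_1\lesssim\delta$.*

*Proof.* (a) Let $t_0$ be the center of a ball of radius $r$ in $D$. Let $\gamma=\gamma(t)$ be the least nonnegative number with $t\in t_0+\gamma(D-t_0)$, so that $|t|\lesssim1+\gamma$.

Suppose $\gamma>1$. Some constraint $h\ge0$ of $R$ vanishes at $\sigma(t_0+(t-t_0)/\gamma)$. The point $\sigma(t_0)$ is interior to $R$, so we may scale $h$ to equal $1$ there. Then $h(\sigma(t))=1-\gamma$. Also $\max_{E\cap R}h\lesssim1$, since the gradient of $h\circ\sigma$ is at most $1/r$. As $h(\sigma(t)+y)\ge0$, inequality (7) gives

$$\gamma(t)\le1+O(\delta\|y\|).\tag{8}$$

This also holds when $\gamma\le1$, and it proves (a).

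(b) On $E'\cap R$ we have $\|y\|\lesssim1+\gamma$, so (8) gives $\gamma\le1+O(\delta)$. Hence $\phi(E'\cap R)$ is bounded and $u'\le u+O(\delta)$.

We claim that $u'_c\ge(1-O(\eta_c))u_c$ for $c\in J$. We may assume that $\eta_c$ is below a small constant, as otherwise the claim is trivial. By Lemma 2.3(b), the coefficients of the affine map $\chi(t)=t+\tau_c(\xi(t))$ differ from those of the identity by $O(\eta_c)$. So $\chi$ is invertible, its determinant is $1+O(\eta_c)$, and $t$ is bounded whenever $\chi(t)\in D_c$. For such $t$, (1) and Lemma 2.3(b) give

$$\big\|g(\sigma(t)+\xi(t))-g(\sigma(\chi(t)))\big\|_\infty\le C'\eta_c$$

for a constant $C'$.

Shrink $D_c$ about $t_c$ by the factor $1-2C'\eta_c$. On the shrunken copy, every $g_j\circ\sigma$ is at least $2C'\eta_c$. So if $\chi(t)$ lies in this copy, then $\sigma(t)+\xi(t)$ is interior to $c$. Comparing volumes proves the claim.

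It follows that

$$\sum_c\max(u_c-u'_c,0)\lesssim\sum_{c\notin J}u_c+\sum_{c\in J}u_c\eta_c\lesssim\delta.$$

Together with $\sum_cu'_c\le u'\le\sum_cu_c+O(\delta)$, this proves (b). $\square$

## 3 The Section Covering Problem.

In this section, we solve Problem 1. The following procedure draws one random affine function. It depends only on the triangulation and on an integer $L$, which is a large constant multiple of $K$.

1. Choose a cell uniformly at random. Let $h_0,\dots,h_d$ be its barycentric coordinates.
2. Choose $l_0,\dots,l_d\in\{0,\dots,L\}$ and $\alpha_0,\dots,\alpha_d\in[-1,1]$, uniformly and independently.
3. Return $\sum_j\alpha_j2^{l_j}h_j$.

For each generic $K$-bit flat $E$, fix coordinates and a norm as in Section 2. An $m$-tuple $H$ of affine functions can be written as $H(t,y)=\beta(t)+ay$, where $\beta:\mathbb R^k\to\mathbb R^m$ is affine and $a:Y\to\mathbb R^m$ is linear. We say that $H$ *fits* $E$ if, for all $t$ and $y$,

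$$|\beta(t)|\le C_0(1+|t|)\qquad\text{and}\qquad\|y\|/C_0\le|ay|\le C_0\|y\|.$$

The constant $C_0$ is supplied by the next proof. If $H$ fits $E$, then its zero set is the graph of $-a^{-1}\beta$, which is near $E$.

**Lemma 3.1** *Let $\mathcal H$ consist of $C'nK^{d+2}/\delta^{k+1}$ independent draws, where $C'$ is a large constant. With probability at least $1-2^{-K}$, every generic $K$-bit flat is fitted by some tuple in $\mathcal H^m$. This remains true if the $\alpha_j$ are rounded to $O(K)$ bits.*

*Proof.* Fix $E$. For $c\in J$, let $\bar\eta_c$ be the least power of two that is at least $\eta_c$. With $g$, $V$ and $U$ as in Section 2.2, write $\alpha=\alpha_U+\alpha_\perp$, where $\alpha_U\in U$ and $\alpha_\perp\in U^\perp$. Define

$$Z_c=\{\alpha:\ |\alpha_\perp|\le\tfrac12,\ |V^T\alpha_U|\le\kappa\eta_c\}.$$

By Lemma 2.3(a) and $\eta_c\le1$, a small constant $\kappa$ ensures that $|\alpha_U|\le\frac12$ on $Z_c$. So $Z_c\subset[-1,1]^{d+1}$. By the same lemma, the $(d+1)$-dimensional volume of $Z_c$ is

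$$\asymp\frac{\eta_c^p}{\sqrt{\det V^TV}}\asymp u_c\eta_c^p.\tag{9}$$

Call a draw *good* if its cell $c$ is in $J$, if $2^{l_j}h_j=g_j/\bar\eta_c$ for all $j$, and if $\alpha\in Z_c$. The required exponents lie in $\{0,\dots,L\}$, because $h_j(x_c)$ and $\bar\eta_c$ lie in $[2^{-O(K)},1]$. By (5) and (9),

$$\Pr[\text{good}]\asymp\frac{\delta^p}{nK^{d+1}}.$$

Given that a draw is good, its cell equals $c$ with probability $\asymp u_c\eta_c^p/\delta^p$, and $\alpha$ is then uniform on $Z_c$.

By (1) and (2), a good draw has the form $\beta_1(t)+a_1(y)$, where

$$\beta_1(t)=\frac{V^T\alpha_U\cdot(1,\ t-t_c)}{\bar\eta_c},\qquad a_1(y)=\frac{\alpha_\perp\cdot\pi_cy+V^T\alpha_U\cdot(\mu_c(y),\ \tau_c(y))}{\bar\eta_c}.$$

Thus $|\beta_1(t)|\lesssim1+|t|$ and $|a_1(y)|\lesssim\|y\|$. On $Z_c$, the vector $\alpha_\perp$ is uniform in a centered ball and independent of $\alpha_U$. So the mean of $a_1(y)^2$ over $Z_c$ is $\gtrsim|\pi_cy|^2/\eta_c^2$. Averaging over $c$ and using (5), we obtain

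$$\mathbb E\big[a_1(y)^2\mid\text{good}\big]\gtrsim\delta^{-p}\sum_{c\in J}u_c\eta_c^{p-2}|\pi_cy|^2=\|y\|^2.$$

Now take $m$ independent good draws. In an orthonormal basis of $(Y,\|\cdot\|)$, their linear forms $a_1,\dots,a_m$ are the rows of a bounded matrix $a$. Expanding the determinant and using independence gives

$$\mathbb E\big[(\det a)^2\big]=m!\,\det\mathbb E\big[a_1a_1^T\big]\gtrsim1.$$

Since $\det a$ is bounded, $|\det a|\gtrsim1$ with probability $\gtrsim1$. In that case $a^{-1}$ is bounded and the tuple fits $E$.

By Chernoff's bound, $\mathcal H$ contains $\Omega(C'K)$ good draws, except with probability $2^{-\Omega(C'K)}$. Split these into disjoint $m$-tuples. The probability that none fits $E$ is again $2^{-\Omega(C'K)}$. There are only $2^{O(K)}$ $K$-bit flats, so a union bound proves the first claim.

The passage to the coordinates $(t,y)$ and the norm $\|\cdot\|$ has distortion $2^{O(K)}$. Rounding the $\alpha_j$ to a large multiple of $K$ bits therefore preserves fitting, after doubling $C_0$. $\square$

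Take $K=\Theta(B+\log(n/\epsilon))$ large enough for Lemma 2.2 with accuracy $\epsilon/2$, and take $\delta=\min(\epsilon,1/K)/C$. Lemmas 2.2, 2.5 and 3.1 then give the following theorem.

**Theorem 3.2** *Fix $1\le k<d$. Let a convex polytope in $\mathbb R^d$ be triangulated into $n$ simplices with $B$-bit rational vertices, and let $0<\epsilon<1/2$. In $\tilde O(n/\epsilon^{k+1})$ time one can generate*

$$O\!\left(\frac n{\epsilon^{k+1}}\Big(B+\log\frac n\epsilon\Big)^{d+k+3}\right)$$

*random hyperplanes such that, with probability at least $1-1/n$, the following holds. For every generic $k$-flat $E$, some $d-k$ of the hyperplanes intersect in a $k$-flat $E'$ with $\|\lambda(E)-\lambda(E')\|_1\le\epsilon$.*

## 4 Solving the Optimal Section Problem.

In this section, we turn Lemma 3.1 into an algorithm. Two flats with close profiles may have very different volumes, and one may meet $T$ while the other misses it. We first correct for both effects, and then compare the resulting candidates.

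The weights lie in $[-1,1]$. If a candidate is not generic, its part within cell boundaries is charged at the highest rate, $1$. Our guarantee then holds under any other convention as well.

We use four known results.

- **Separation.** A full-dimensional convex polytope with $O(n)$ constraints can be preprocessed in $\tilde O(n^{\lfloor d/2\rfloor})$ expected time for ray shooting from its interior in polylogarithmic time [9], [16]. Shooting from a fixed interior point towards a query point gives a separation oracle.
- **Linear programming.** Given a separation oracle for a polytope in fixed dimension with $O(K)$-bit constraints, one can decide feasibility and find basic optimal primal and dual solutions with $K^{O(1)}$ operations and oracle calls [12, Chapter 6].
- **Point location.** A face-to-face convex subdivision of size $O(n)$ in two or three dimensions can be preprocessed in $\tilde O(n)$ time for point location in polylogarithmic time [14], [17].
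- **Polynomial inequalities.** Feasibility of $O(1)$ inequalities of bounded degree in $O(1)$ real variables can be decided in time polynomial in their bit length [2].

### 4.1 Generating the Candidates.

Draw $\mathcal H$ as in Lemma 3.1, and perform the following steps for each $H\in\mathcal H^m$. Here $C_1$ is a large constant.

1. If $E_0=\{H=0\}$ is not a $k$-flat meeting the interior of $R$, skip $H$. Otherwise compute a chart $\psi$ for $E_0$. The pair $(H,\psi)$ is then an affine coordinate system.
2. Find $x\in T$ with $\|H(x)\|_\infty\le C_1$. If there is none, skip $H$.
3. For each $m\times k$ matrix $M$ with entries in $[-C_1,C_1]$, define
$$E_M=\{z:\ H(z)-H(x)=M(\psi(z)-\psi(x))\}.$$
Let $\rho(M)$ be the factor by which the inverse of $\psi|_{E_M}$ multiplies volume. Find matrices $M^-$ and $M^+$ that minimize and maximize $\rho$ up to a factor $1+\delta$. Report $E_{M^-}$ and $E_{M^+}$ as *candidates*.

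Every candidate meets $T$. Steps 1 and 2 need $O(1)$ linear programs. (To test whether $E_0$ meets the interior of $R$, shrink $R$ about an interior point by a factor $1-2^{-O(K)}$.) In Step 3, $\rho(M)^2$ is a polynomial of bounded degree with $O(K)$-bit coefficients, and it is at least $2^{-O(K)}$. So suitable $O(K)$-bit matrices are found in $K^{O(1)}$ time by bisection, first on the value and then on the entries.

For a flat $E'$, write $v(E')=\operatorname{vol}\psi(E'\cap R)$ and $v_c(E')=\operatorname{vol}\psi(E'\cap\operatorname{int}c)$.

**Lemma 4.1** *Suppose $H$ fits a generic $K$-bit flat $E$ that meets $T$. Then $H$ is not skipped, $v(E)\asymp1$, and some $E_M$ is parallel to $E$. Moreover, if $E'$ is $E_0$ or any $E_M$, then*

$$|v(E')-v(E)|+\sum_c|v_c(E')-v_c(E)|\lesssim\delta.$$

*Proof.* Use the coordinates $(t,y)$ of $E$. The flat $E_0$ is the graph of $\xi_0=-a^{-1}\beta$ and is near $E$, so it passes Step 1. On $E\cap T$ we have $|H|\le C_0(1+\sqrt k)$, so Step 2 finds a point $x$. Its coordinates satisfy $\|y\|\lesssim1+|t|$. By Lemma 2.5(a), they are bounded.

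Write $\psi(t,y)=\psi_0+Pt+Qy$, and let $\omega=\max_i\max_{E\cap R}\psi_i$. By (7), $\|Q\|\lesssim\delta\omega$.

The affine map $t\mapsto\psi(t,\xi_0(t))$ takes $\phi(E_0\cap R)$ onto $\psi(E_0\cap R)$. Both sets are bounded and convex, with volume $\gtrsim1$. So this map and its inverse have bounded coefficients. Since $\psi(t,0)=\psi(t,\xi_0(t))-Q\xi_0(t)$, we get $\omega\lesssim1+\delta\omega$, and hence $\omega\lesssim1$. Therefore $\|Q\|\lesssim\delta$, and $P$ and $P^{-1}$ are bounded independently of $C_1$.

The direction space of $E_M$ is given by

$$(a-MQ)\,y=(MP-\dot\beta)\,t.$$

For small $\delta$, the map $a-MQ$ has a bounded inverse. As $E_M$ passes through $x$, it is near $E$. The matrix $M=\dot\beta P^{-1}$ is admissible when $C_1$ is large, and it gives a flat parallel to $E$.

On a near flat with graph $\xi$, volumes measured by $\psi$ are those measured by $\phi$ multiplied by $|\det(P+Q\dot\xi)|=(1+O(\delta))|\det P|$. The remaining claims follow from Lemma 2.5(b). $\square$

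### 4.2 Comparing the Candidates.

Let $E'=E_M$ be a candidate, and put $\rho'=\rho(M)$. Then

$$S(E')=\operatorname{vol}(E'\cap R)-\rho'\sum_c(1-w_c)\,v_c(E')\le\operatorname{vol}(E'\cap R)-\rho'I,$$

where

$$I=\sum_c(1-w_c)\min\{v_c(E_0),v_c(E')\}.$$

We use $I$ because it can be estimated by locating points of $E_0$ only. Indeed, $I$ is the integral over $[0,1]^k$ of a function with values in $[0,2]$. This function equals $(1-w_c)\min\{1,v_c(E')/v_c(E_0)\}$ on $\psi(E_0\cap\operatorname{int}c)$ and is $0$ elsewhere. Once the cell is known, it is evaluated in $K^{O(1)}$ time.

By Hoeffding's inequality, $O(K/\delta^2)$ random points give a nonnegative estimate $\hat I\in[I-\delta,I]$. Similarly, sampling in a chart for $E'$ and testing membership in $R$ gives an estimate $\hat v$ between $\operatorname{vol}(E'\cap R)$ and $(1+\delta)\operatorname{vol}(E'\cap R)$. There are $2^{O(K)}$ candidates, so we can make all estimates correct with probability at least $1-2^{-K}$. As in Lemma 2.2, it suffices to sample from a grid of spacing $2^{-O(K)}$.

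The *score* of $E'$ is $\hat v-\rho'\hat I$, with $\rho'$ rounded down to relative precision $\delta$. It is at least $S(E')$. The algorithm returns a candidate of least score.

**Theorem 4.2** *Fix $1\le k<d$. Consider an optimal section instance with $n$ cells, $B$-bit data, a convex target in the interior of $R$, and weights in $[-1,1]$. A randomized algorithm finds, with probability at least $1-1/n$, a $k$-flat $\hat E$ meeting $T$ such that*

$$S(\hat E)\le S(E)+\epsilon\operatorname{vol}(E\cap R)$$

*for every generic $k$-flat $E$ meeting $T$. Its expected running time is $\tilde O\big(\epsilon^{-2}(n/\epsilon^{k+1})^{d-k}\big)$ for $k\le2$, and $\tilde O\big(n\,(n/\epsilon^{k+1})^{d-k}\big)$ for every $k$.*

*Proof.* Choose $K$ and $\delta$ as for Theorem 3.2, with $\epsilon$ divided by a large constant. Since $S(E)=\operatorname{vol}(E\cap R)\sum_cw_c\lambda_c(E)$, Lemma 2.2 allows us to assume that $E$ is a $K$-bit flat. Let $H$ fit $E$.

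Put $s=\sum_cw_cv_c(E)$, and let $\rho_E$ be the value of $\rho$ for the flat $E_M$ parallel to $E$. Then $|s|\lesssim1$, $S(E)=\rho_Es$ and $\operatorname{vol}(E\cap R)\asymp\rho_E$. By Lemma 4.1, each of the two candidates from $H$ has score at most $\rho'(s+C_2\delta)$, for a constant $C_2$.

If $s+C_2\delta\ge0$, take $M^-$, for which $\rho'\le(1+\delta)\rho_E$. Otherwise take $M^+$, for which $\rho'\ge\rho_E/(1+\delta)$. In both cases the score is at most $S(E)+O(\delta)\operatorname{vol}(E\cap R)$. Every score is an upper bound on the cost of its candidate, so the guarantee follows.

Suppose $k\le2$. Then $\lfloor d/2\rfloor\le m$, so the separation oracles for $R$ and $T$ can be built within the time bound. Group the tuples by their first $m-1$ functions. Unless the whole group is skipped, these functions vanish together on a flat of dimension $k+1\le3$ that contains every $E_0$ of the group. (For $m=1$, this flat is $\mathbb R^d$.)

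The triangulation induces on this flat a face-to-face convex subdivision of size $O(n)$. We label each piece with a cell containing it and preprocess the subdivision for point location. A sample point in $R$ can be interior only to the cell that labels its piece, and we test this directly. The total preprocessing time is $\tilde O(n|\mathcal H|^{m-1})$. Each of the $|\mathcal H|^m$ tuples then takes $\tilde O(\epsilon^{-2})$ time.

For general $k$, implement the separation oracles by scanning the constraints, and use the cost $S(E')$ itself as the score. This cost is a rational multiple of the square root of a rational. It is computed in $\tilde O(n)$ time by adding the contributions of the cells in a balanced order, and two such costs are compared within the same time. $\square$

If the weights lie in $[1,W]$, then $S(E)\ge\operatorname{vol}(E\cap R)$. Applying Theorem 4.2 to the weights $w_c/W$ or $-w_c/W$, with accuracy $\epsilon/W$, gives the following.

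**Corollary 4.3** *In the setting of Theorem 4.2, but with weights in $[1,W]$, one can find with probability at least $1-1/n$ a $k$-flat through $T$ whose cost is at most $1+\epsilon$ times the infimum over generic $k$-flats through $T$. The same holds for a flat whose cost is at least $1-\epsilon$ times the supremum. The expected time is $\tilde O\big(n^{d-k}(W/\epsilon)^{(k+1)(d-k)+2}\big)$ for $k\le2$, and $\tilde O\big(n^{d-k+1}(W/\epsilon)^{(k+1)(d-k)}\big)$ for every $k$.*

In the plane, Theorem 4.2 also covers the nonconvex regions of [5], [6]. A line meets a connected target exactly when it meets its convex hull. The free space within an enclosing box can be triangulated with $O(n)$ triangles of weight zero. The error is then $\epsilon$ times the length of the chord of the box.

## 5 Lower Bounds.

In this section, we show that the exponent $d-k$ cannot be lowered. Write points of $\mathbb R^d$ as $(t,y)\in\mathbb R^k\times\mathbb R^m$.

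In both constructions, $R$ is the product of a box $D\subset\mathbb R^k$, tiled by unit cubes, with a cube in $\mathbb R^m$. The part of $R$ above a unit cube is a *column*. Some pairwise disjoint closed columns are cut into slabs, each by its own family of parallel hyperplanes.

To triangulate, consider all faces of the slabs, and all faces of the other columns that are not contained in a cut column. In order of increasing dimension, cone the triangulated boundary of each face from the average of its extreme points. The result is face to face. Every slab has $O(1)$ faces and every column touches $O(1)$ others. So the number of simplices is linear in the number of slabs and columns.

### 5.1 The Size of a Cover.

**Theorem 5.1** *Fix $1\le k<d$. For all sufficiently large $n$, there is a triangulated box with $\Theta(n)$ cells and $O(\log n)$-bit vertices for which every solution of Problem 1 has $\Omega((n/\epsilon^{k+1})^{d-k})$ flats. This holds for all $\epsilon$ below a constant depending only on $d$.*

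*Proof.* Let $R=D\times[0,n]^m$, where $D$ has constant size. Choose pairwise disjoint unit cubes $Q_{ij}$ of $D$, for $1\le i\le m$ and $0\le j\le k$, whose centers $z_{i0},\dots,z_{ik}$ are affinely independent for each $i$. Cut the column above $Q_{ij}$ by the hyperplanes $y_i+(t-z_{ij})_1\in\mathbb Z$.

Consider the flats $y=v+\zeta(t)$, where $v\in(0,n)^m$ has even integer entries and $\zeta$ is affine with sufficiently small coefficients. Above $Q_{ij}$, such a flat lies in the two slabs adjacent to the level $v_i$. Hence different vectors $v$ give profiles at distance $\gtrsim1$.

Integrating first in $t_1$ shows that the part in the upper of these two slabs projects to a subset of $Q_{ij}$ of volume

$$\frac12+\frac{\zeta_i(z_{ij})}{1+\partial_1\zeta_i}.$$

As a function of the $(k+1)m$ coefficients of $\zeta$, this vector of $(k+1)m$ volumes has an invertible derivative at $0$. It is therefore bi-Lipschitz on a fixed neighborhood of $0$.

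Triangulating the slabs cannot decrease the distance between the profiles of generic flats, and almost all $\zeta$ give generic flats. We thus obtain $\Omega(n^m\epsilon^{-(k+1)m})$ generic flats whose profiles are pairwise more than $2\epsilon$ apart. No flat can approximate two of them. $\square$

### 5.2 The Running Time.

We use the randomized form of SETH [13]: for every $\theta>0$ there is $\ell$ such that $\ell$-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\theta)\nu})$.

**Theorem 5.2** *Fix $k\ge1$, $d\ge k+2$ and $\theta>0$. Under randomized SETH, no bounded-error algorithm finds a $(1+\epsilon)$-approximate optimal section in $n^{d-k-\theta}(B/\epsilon)^{O(1)}$ time. This holds even when $R$ and $T$ are boxes and all weights are $1$ or $2$.*

*Proof.* Take an $\ell$-CNF formula with $\nu$ variables and $O(\nu^\ell)$ clauses, where $\ell$ is fixed. In this proof, constants may also depend on $\ell$.

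*The encoding.* Let $s=\lceil\sqrt\nu\rceil$. Split the variables into $\lceil\nu/s\rceil$ blocks of size at most $s$. Give each block its own prime in $[2^s,2^{s+1}]$, which is possible for large $\nu$. Distribute the blocks evenly among the indices $1,\dots,m$.

A vector $v\in\mathbb Z^m$ encodes an assignment: a block with prime $p$ and index $i$ reads its values from the last bits of $v_i\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $v\in[0,N]^m$, where $N=2^{\nu/m+O(\sqrt\nu)}$.

The product of the primes involved in one clause is at most $q=2^{\ell(s+1)}$. For each clause, choose an integer vector $a\in[0,q)^m$ as follows. Modulo each prime $p$ of the clause, $a_i\equiv1$ if $i$ is the index of $p$, and $a_i\equiv0$ otherwise. Then the single integer $a\cdot v$ determines whether $v$ satisfies the clause.

A *test* is a vector $a$ together with a set of accepted integers. Each clause gives a test that accepts those integers in $[0,mqN]$ whose residues satisfy the clause. We add $m$ coordinate tests, with $a=e_i$, that accept $0,\dots,N$. The formula is satisfiable if and only if some $v\in\mathbb Z^m$ has $a\cdot v$ accepted in every test.

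*The instance.* Let $\Lambda$ be one more than twice the number of tests. Put

$$D=[0,\Lambda]\times[0,1]^{k-1},\qquad R=D\times[-Z,Z]^m,\qquad T=[\tfrac14,\tfrac34]^k\times[-1,N+1]^m,$$

where $Z=N+C\Lambda$ for a large constant $C$. Let $\omega=1/(20(\Lambda+k)mq)$.

Test $j$ occupies the column above $Q_j=[2j-1,2j]\times[0,1]^{k-1}$. In that column, the weight is $1$ where $a\cdot y$ is within $\omega$ of an accepted integer, and $2$ elsewhere. All other columns have weight $1$. The instance has $B=O(\nu)$, and its size and construction time are $2^{\nu/m+O(\sqrt\nu)}$.

If $v$ passes all tests, then almost every flat $y=v'$ with $v'$ close enough to $v$ is generic, meets $T$, and has cost $\Lambda$.

Conversely, suppose that $E$ meets $T$ and has cost below $\Lambda+\frac12$. The set $E\cap R$ contains a $k$-dimensional ball of radius $\frac14$ centered in $T$. If it also contained a point with $\|y\|_\infty=Z$, its volume would exceed $\Lambda+\frac12$. Hence $E\cap R$ is the graph of an affine map $\xi$ over all of $D$. Projection does not increase volume. So for each test $j$, the value $a\cdot\xi(t)$ is within $\omega$ of an accepted integer on at least half of $Q_j$.

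Apply this to the $i$-th coordinate test, and let $\rho$ be the absolute value of one partial derivative of $\xi_i$. By Fubini's theorem, $\xi_i$ is within $\omega$ of an integer on at least half of some unit segment in that direction. Therefore $\rho/2\le2\omega(\rho+1)$, which gives $\rho\le5\omega$. It follows that there is an integer $v_i$ with $|\xi_i-v_i|\le6\omega(\Lambda+k)$ throughout $D$.

For every test, the integer $a\cdot v$ is now within $\omega+6\omega(\Lambda+k)mq<1$ of an accepted integer. It is therefore accepted, and the formula is satisfiable.

Thus an approximation with $\epsilon=1/(3\Lambda)$, followed by an evaluation of the returned flat, decides satisfiability. Since $B/\epsilon$ is polynomial in $\nu$, the assumed algorithm would do this in time

$$2^{\nu/m+o(\nu)}+2^{(1-\theta/m)\nu+o(\nu)}$$

for every fixed $\ell$. As $m\ge2$, this contradicts SETH. $\square$

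For $k\ge3$, the extra factor $n$ in Theorem 4.2 comes only from point location and separation queries. We do not know whether it can be removed. We also do not know whether Theorem 3.2 has a version independent of $B$.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount, *Economical Convex Coverings and Applications*, arXiv:2303.08349, 2023.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] M.-C. Brandenburg, J. A. De Loera, and C. Meroni, *The Best Ways to Slice a Polytope*, Mathematics of Computation, 94, 2025.

[4] A. Brandt and J. Dym, *Fast Calculation of Multiple Line Integrals*, SIAM Journal on Scientific Computing, 20:1417-1429, 1999.

[5] D. Z. Chen, O. Daescu, Y. Dai, N. Katoh, X. Wu, and J. Xu, *Optimizing the Sum of Linear Fractional Functions and Applications*, in Proc. 11th ACM-SIAM Symposium on Discrete Algorithms, 2000. Extended version in Journal of Combinatorial Optimization, 9(1):69-90, 2005.

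[6] D. Z. Chen, O. Daescu, X. Hu, X. Wu, and J. Xu, *Determining an Optimal Penetration among Weighted Regions in Two and Three Dimensions*, Journal of Combinatorial Optimization, 5(1):59-79, 2001.

[7] O. Daescu, J. S. B. Mitchell, S. Ntafos, J. D. Palmer, and C. K. Yap, *k-Link Shortest Paths in Weighted Subdivisions*, in Proc. WADS, LNCS 3608, pp. 325-337, 2005.

[8] O. Daescu and J. D. Palmer, *Minimum Separation in Weighted Subdivisions*, International Journal of Computational Geometry and Applications, 19, 2009.

[9] D. P. Dobkin and D. G. Kirkpatrick, *Determining the Separation of Preprocessed Polyhedra: A Unified Approach*, in Proc. 17th ICALP, pp. 400-413, 1990.

[10] D. L. Donoho and X. Huo, *Beamlets and Multiscale Image Analysis*, in Multiscale and Multiresolution Methods, Springer, pp. 149-196, 2002.

[11] J. Dunagan and S. Vempala, *Optimal Outlier Removal in High-Dimensional Spaces*, Journal of Computer and System Sciences, 68:335-373, 2004.

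[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] R. Impagliazzo and R. Paturi, *On the Complexity of k-SAT*, Journal of Computer and System Sciences, 62:367-375, 2001.

[14] D. G. Kirkpatrick, *Optimal Search in Planar Subdivisions*, SIAM Journal on Computing, 12:28-35, 1983.

[15] D. R. Lewis, *Finite Dimensional Subspaces of $L_p$*, Studia Mathematica, 63:207-212, 1978.

[16] J. Matoušek and O. Schwarzkopf, *On Ray Shooting in Convex Polytopes*, Discrete and Computational Geometry, 10:215-232, 1993.

[17] F. P. Preparata and R. Tamassia, *Efficient Point Location in a Convex Spatial Cell-Complex*, SIAM Journal on Computing, 21:267-280, 1992.

[18] L. J. Stockmeyer and A. R. Meyer, *Word Problems Requiring Exponential Time*, in Proc. 5th ACM Symposium on Theory of Computing, pp. 1-9, 1973.

[19] A. Vigneron, *Geometric Optimization and Sums of Algebraic Functions*, in Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 2010.
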